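\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cau}{\mathcal{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{coro}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}

\title{On tails and densities of $\alpha$-stable distributions with arbitrary skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find an elementary function which approximates the tail $\P(X>x)$ of a one-dimensional $\alpha$-stable variable within the factors $1/30$ and $60$, for all $\alpha\in(0,2]$, all skewness parameters $\beta\in[-1,1]$ and all real $x$. Its relative error vanishes, uniformly in $\alpha$ and $\beta$, as $y^{\min(\alpha,1)}\to\infty$, where $y>0$ is the centred value of $x$. We also estimate all one-dimensional stable densities from both sides up to universal constants. For $\alpha\in[1,2)$ we locate the passage from the light tail to the Pareto tail when $\alpha\to2$ or $\beta\to-1$.
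\end{abstract}

\section{Introduction}

Stable laws are the possible limits of normalized sums of independent, identically distributed random variables. After an increasing affine change of variable, every non-degenerate stable law on $\R$ becomes the law of a variable $X$ such that, for $t>0$,
\begin{equation}\label{cf}
\E e^{itX}=\begin{cases}
\exp\left(-t^\alpha\left(1-i\beta\tan\frac{\pi\alpha}{2}\right)\right)&\text{if }\alpha\ne1,\\
\exp\left(-t\left(1+i\beta\frac2\pi\log t\right)\right)&\text{if }\alpha=1.
\end{cases}
\end{equation}
Here $\alpha\in(0,2]$ is the index and $\beta\in[-1,1]$ the skewness, see \cite{ST,Zol}. Throughout the paper $X$ satisfies (\ref{cf}) and $f$ is its density. The variable $-X$ has parameters $(\alpha,-\beta)$, so it is enough to study right tails. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are universal.

For fixed parameters the behaviour of the tail is classical \cite[Sect.~2.5]{Zol}. If $\alpha<2$ and $\beta>-1$, then
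\[
\lim_{x\to\infty}x^\alpha\,\P(X>x)=A:=\frac{a\,\Gamma(\alpha)}{\pi},\qquad\text{where }a:=(1+\beta)\sin\frac{\pi\alpha}2 .
\]
In the remaining cases $a=0$, and the tail is exponentially small near the right end of the support. These statements are not uniform in the parameters. As $\alpha\to2$ or $\beta\to-1$ the Pareto term vanishes and competes with an exponential one. As $\alpha\to1$ with $\beta\ne0$ the law escapes to infinity, and as $\alpha\to0$ it spreads over more and more orders of magnitude.

Bednorz, {\L}ochowski and Martynek \cite{BLM} studied the problem of describing the tails up to universal constants. They considered $\beta\in\{0,\pm1\}$ and $\alpha\ne1$. For the centred stable variable $\tilde X$ with L\'evy measure $x^{-1-\alpha}dx$ on $(0,\infty)$, $\alpha\in(7/4,2)$ and $2(2-\alpha)^{-1/2}\le v\le(2-\alpha)^{-1}$, their Theorem~12 gives
\begin{align*}
\P\left(\tilde X+\tfrac1{\alpha-1}\ge2v\right)&\lesssim v^{-\alpha}+e^{-(2-\alpha)v^2/2},\\
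\P\left(\tilde X+\tfrac1{\alpha-1}\ge v/4\right)&\gtrsim v^{-\alpha}+e^{-(2-\alpha)v^2},
\end{align*}
with explicit constants. The two bounds differ in the argument and in the exponent, so their ratio at a common point is unbounded as $\alpha\to2$.

Other uniform results concern densities, on parts of the parameter set. For $\alpha\to2$, Nagaev and Shkol'nik \cite{NS} ($\beta=0$) and Matsui \cite{Mat} (fixed $\beta\in(-1,1)$) showed that $f$ is equivalent to a Gaussian density plus a power function. Liu, Ren and Wu \cite{LRW} treat rotationally invariant laws in any dimension. They obtain upper bounds uniform in $\alpha\in[\alpha_0,2]$, and bound the distance to the Gaussian kernel. Kortchemski and Marzouk \cite[Lemma 6.6]{KM} estimate the totally asymmetric density as $\alpha\downarrow1$. The general two-sided bounds of \cite{BGR} apply to symmetric laws, with constants that depend on scaling exponents. We know of no two-sided estimate that covers the whole parameter set, and our aim is to give one.

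To describe it we need a few constants. Put $B=1-a\sin\frac{\pi\alpha}2\in[-1,1]$ and
\[
m=\beta\tan\frac{\pi\alpha}2,\qquad b=-\frac{B}{\cos(\pi\alpha/2)},\qquad k=(\alpha-1)b\qquad(\alpha\neq1).
\]
For $\alpha=1$ put $m=b=0$ and $k=2B/\pi$. We always write $y=x-m$. If $B\ge1/2$, let
\begin{equation}\label{xi}
\xi=\xi(x)=\begin{cases}
k\left(\frac{x}{\alpha b}\right)^{\alpha/(\alpha-1)}&\text{if }\alpha>1,\ x>0\text{ or }\alpha<1,\ x<0,\\
k\,e^{x/k-1}&\text{if }\alpha=1,\\
0&\text{if }\alpha>1,\ x\le0,\\
\infty&\text{if }\alpha<1,\ x\ge0.
\end{cases}
\end{equation}
Define the light term and the heavy term by
\[
L(x)=\frac{e^{-\xi}}{\sqrt{1+2\pi\alpha\xi}},\qquad H(x)=\frac{A}{(1+y_+)^\alpha},
\]
with $L(x)=0$ if $B<1/2$ or $\xi=\infty$. Our main result, Theorem \ref{main}, gives
\begin{equation}\label{intro}
\frac1{30}\le\frac{\P(X>x)}{L(x)+H(x)}\le60
\end{equation}
for all $\alpha\in(0,2]$, $\beta\in[-1,1]$ and $x\in\R$, apart from the case $\alpha<1$, $\beta=-1$, $x\ge0$, where numerator and denominator both vanish. Nothing is lost in the argument or in the exponent. Theorem \ref{asym} shows that the ratio tends to $1$, at a uniform rate, as $y^{\min(\alpha,1)}\to\infty$. For $\alpha\in[1,2)$ and $a\to0$ this determines the position and the profile of the transition between $L$ and $H$ (Corollary \ref{trans}). Theorems \ref{dens1} and \ref{dens2} give two-sided estimates of $f$ for all parameters. Their constants are universal, but we do not compute them.

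\section{Methods}

We compare $X$ with a totally asymmetric variable $Z$ of the same index. Its scale is chosen so that the two tails differ by at most a multiple of $H$. In this section we define $Z$ and prove three lemmas about $X$.

Write $s=\sin\frac{\pi\alpha}2$, $c=\cos\frac{\pi\alpha}2$ and $u=x-b$. For $z$ in the closed first quadrant let
\[
\chi(z)=\frac{z^\alpha-z}{\alpha-1}\quad(\alpha\ne1),\qquad\chi(z)=z\log z\quad(\alpha=1).
\]
This function is continuous in $\alpha$. For $\alpha\ne1$ we have $(b+ia)(c+is)=-1+im$. Hence (\ref{cf}) can be written, also for $\alpha=1$, as
\begin{equation}\label{cf2}
\E e^{it(X-b)}=\exp\left(k\chi(it)+ia(it)^\alpha\right),\qquad t>0 .
\end{equation}
The two terms in the exponent have real parts $-Bt^\alpha$ and $-as\,t^\alpha$. Further,
\[
k=B\,\frac{\alpha-1}{\sin(\pi(\alpha-1)/2)},\qquad b-m=-c\,\frac{1+a}{1+s},
\]
where the first fraction lies in $[2/\pi,1]$ and equals $2/\pi$ for $\alpha=1$. As $a\le2s$, it follows that
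\begin{equation}\label{basic}
\begin{gathered}
|u-y|\le\tfrac32,\qquad|k|\le1,\\
B\ge\tfrac12\ \Rightarrow\ k\ge\tfrac1\pi,\qquad\quad B<\tfrac12\ \Rightarrow\ a>\tfrac12\text{ and }\alpha>\tfrac13 .
\end{gathered}
\end{equation}
We also use the bounds $A\le1$ and $\Gamma\ge0.885$ on $(0,\infty)$.

For $B\ge1/2$ let $Z$ be defined by $\E e^{it(Z-b)}=e^{k\chi(it)}$, $t>0$. It is $\alpha$-stable with skewness $-1$ and scale $B^{1/\alpha}$. The function (\ref{xi}) is its Cram\'er transform:
\begin{equation}\label{leg}
\xi(x)=\sup_{z>0}\left(uz-k\chi(z)\right)\ge u .
\end{equation}
If $0<\xi<\infty$, the supremum is attained at $z=(\xi/k)^{1/\alpha}=\xi'(x)$.

\medskip
The first lemma uses two devices employed in \cite{BLM}: the truncation inequality and the removal of large jumps. Let $W=X-m$. By (\ref{cf}),
\begin{equation}\label{cfW}
\E e^{itW}=\exp\left(-t^\alpha+ik'\chi(t)\right),\qquad k'=-\beta(\alpha-1)\cot\frac{\pi(\alpha-1)}2,
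\end{equation}
for $t>0$, with $k'=-2\beta/\pi$ if $\alpha=1$. Thus $|k'|\le2/\pi$, and the law of $W$ is continuous in $(\alpha,\beta)$. The L\'evy measure of $W$ has density $\alpha At^{-1-\alpha}$ on $(0,\infty)$. For $r>0$ we can therefore write $W=W_r+W^r$, where $W^r$ is the sum of the jumps larger than $r$. These jumps are independent of $W_r$, and their number $N_r$ is Poisson with mean $n_r=Ar^{-\alpha}$.

\begin{lem}\label{rough}
For all $r,v>0$,
\[
\P(|W|>v)\le3.3\,v^{-\alpha},\qquad\P(W_r<-v)\le3.3\,e^{n_r}v^{-\alpha}.
\]
\end{lem}
\begin{proof}
Since $|\alpha-1|\le1$ and $\sinh$ is convex on $[0,\infty)$, for $t>0$ we have
\[
|\chi(t)|=2t^{\frac{\alpha+1}2}\left|\frac{\sinh(\frac{\alpha-1}2\log t)}{\alpha-1}\right|\le2t^{\frac{\alpha+1}2}\left|\sinh\left(\tfrac12\log t\right)\right|=t^{\alpha/2}|t-1|.
\]
By (\ref{cfW}), $1-\Re\E e^{itW}\le t^\alpha+\frac12(k'\chi(t))^2\le(1+2/\pi^2)t^\alpha$ for $0<t\le2$. For $v\ge1$ the truncation inequality \cite[Lemma 5.1]{Kal} gives
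\[
\P(|W|>v)\le v\int_0^{2/v}\left(1-\Re\E e^{itW}\right)dt\le\left(1+\frac2{\pi^2}\right)\frac{2^{\alpha+1}}{\alpha+1}\,v^{-\alpha}\le3.3\,v^{-\alpha}.
\]
For $v<1$ the bound is trivial. The second claim follows from $\P(W<-v)\ge\P(N_r=0)\P(W_r<-v)$.
\end{proof}

Next we recall two identities of Zolotarev. Let $X_{\alpha,\rho}$, $\alpha\neq1$, have characteristic function $\exp(-t^\alpha e^{i\pi\alpha(1/2-\rho)})$ for $t>0$. Then $X\overset d=\lambda X_{\alpha,\rho}$, where
\begin{equation}\label{lambda}
\lambda=(1+m^2)^{\frac1{2\alpha}},\qquad\rho=\frac12+\frac{\arctan m}{\pi\alpha},\qquad b+ia=-\lambda^\alpha e^{-i\pi\alpha\rho}.
\end{equation}
For $\gamma\in(0,1)$ let $S_\gamma>0$ satisfy $\E e^{-zS_\gamma}=e^{-z^\gamma}$. Let $\Cau$ be a standard Cauchy variable independent of everything else, and put $K_\rho=\Cau\sin\pi\rho-\cos\pi\rho$. Conditioning on $S_\alpha$ in the characteristic function gives the factorization (see \cite[Chapt.~3]{Zol})
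\begin{equation}\label{fact}
X_{\alpha,\rho}\overset d=S_\alpha K_\rho,\qquad\alpha<1.
\end{equation}
The duality law \cite[Sect.~2.3]{Zol} states that
\begin{equation}\label{dual}
\alpha\,\P(X_{\alpha,\rho}>x)=\P\left(0<X_{1/\alpha,\alpha\rho}<x^{-\alpha}\right),\qquad\alpha\in(1,2],\ x>0.
\end{equation}

\begin{lem}\label{half}
Let $B\ge1/2$. If $\alpha\le1$ and $x\in\R$, or if $\alpha>1$ and $x>0$, then $\P(X>x)\ge\frac12\P(Z>x)$.
\end{lem}
\begin{proof}
In each case we restrict to the event $\{\Cau\ge0\}$. For $\alpha=1$, (\ref{cf2}) shows that $X\overset d=Z+a\Cau$, and the claim follows.

For $\alpha<1$ we have $Z\overset d=-|b|^{1/\alpha}S_\alpha$. If $\rho<1/2$, concavity of $\log\cos$ gives $(\cos\pi\rho)^\alpha\le\cos\pi\alpha\rho$, that is $\lambda\cos\pi\rho\le|b|^{1/\alpha}$. The last inequality is trivial for $\rho\ge1/2$. Thus $\lambda S_\alpha K_\rho\ge-|b|^{1/\alpha}S_\alpha$ on $\{\Cau\ge0\}$, and (\ref{fact}) applies.

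Let $\alpha>1$. The variable $K_{\alpha\rho}$ is either equal to $1$ or has density proportional to $(1+2t\cos\pi\alpha\rho+t^2)^{-1}$. In both cases $1/K_{\alpha\rho}\overset d=K_{\alpha\rho}$. By (\ref{lambda})--(\ref{dual}),
\[
\alpha\,\P(X>x)=\P\left(x^\alpha S_{1/\alpha}<\lambda^\alpha K_{\alpha\rho}\right)=\P\left(x^\alpha S_{1/\alpha}<b+a\Cau\right).
\]
Since $Z\overset d=b^{1/\alpha}X_{\alpha,1/\alpha}$, the same argument gives $\alpha\,\P(Z>x)=\P(x^\alpha S_{1/\alpha}<b)$.
\end{proof}

The last lemma treats tails and densities together. Put $F_0(x)=\P(X>x)$ and $F_1=f$. Let $F_0^*,F_1^*$ be the tail and the density of $Z$ if $B\ge1/2$, and let $F_0^*=F_1^*=0$ otherwise. Moving the contour in the inversion formula is the classical route to asymptotics of stable laws \cite[Chapt.~2]{Zol}. Here one contour serves for all parameters, and the error keeps the factor $a$.

\begin{lem}\label{cont}
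For $j\in\{0,1\}$ and $x\in\R$,
\begin{equation}\label{rep}
F_j(x)-F_j^*(x)=\frac1\pi\int_0^1e^{-uz+k\chi(z)}\sin(az^\alpha)\,z^{j-1}dz+\Delta_j,
\end{equation}
where $|\Delta_0|\lesssim Ae^{-u}$ and, if $\alpha\ge1/2$, $|\Delta_1|\lesssim Ae^{-u}$. If $B\ge1/2$, then moreover
\begin{equation}\label{expl}
|\Delta_0|\le\frac{13\,a}{\pi\alpha}e^{-u},\qquad|F_j(x)-F_j^*(x)|\le\frac a\pi\int_0^\infty e^{-Bt^\alpha}t^{\alpha+j-1}dt .
\end{equation}
\end{lem}
\begin{proof}
Let $G(z)=e^{-uz+k\chi(z)}$. By (\ref{cf2}) and the inversion formulas for the distribution function and the density,
\begin{equation}\label{inv}
F_j(x)=\frac{1-j}2+\frac1\pi\lim_{\epsilon\downarrow0}\Im\int_{i\epsilon}^{i\infty}G(z)e^{iaz^\alpha}z^{j-1}dz .
\end{equation}
We have $\chi'(z)=z^{\alpha-1}+(z^{\alpha-1}-1)/(\alpha-1)$. So for $z=v+it$ with $0\le v\le1$ and $t\ge1$, the derivatives of $k\chi(z)$ and of $iaz^\alpha$ are $O((1+t^{\alpha-1})\log(2+t))$. Comparing with $v=0$ we get
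\begin{equation}\label{strip}
\Re\left(k\chi(z)+iaz^\alpha\right)=-t^\alpha+O\left((1+t^{\alpha-1})\log(2+t)\right).
\end{equation}
We may therefore replace the path in (\ref{inv}) by the arc from $i\epsilon$ to $\epsilon$, the segment $[\epsilon,1]$ and the half-line $1+i\R_+$. The integral over the arc tends to $-i\pi(1-j)/2$. Hence
\begin{equation}\label{inv2}
F_j(x)=\frac1\pi\int_0^1G(z)\sin(az^\alpha)z^{j-1}dz+\frac1\pi\Im\int_1^{1+i\infty}G(z)e^{iaz^\alpha}z^{j-1}dz .
\end{equation}

Suppose that $B<1/2$. Then $\alpha>1/3$ and $A\gtrsim1$ by (\ref{basic}). By (\ref{strip}), the last integrand in (\ref{inv2}) is $O(e^{-u-t^\alpha/2})$ at $z=1+it$, $t\ge0$. This proves the lemma in this case.

Suppose that $B\ge1/2$. Then (\ref{inv}) and (\ref{inv2}) hold for $F_j^*$ with $a$ replaced by $0$; in (\ref{strip}) the main term becomes $-Bt^\alpha$. In the first quadrant $\Im z^\alpha\ge0$, and so $|e^{iaz^\alpha}-1|\le a|z|^\alpha$. Subtracting the two versions of (\ref{inv}) gives the second bound in (\ref{expl}). Subtracting the two versions of (\ref{inv2}) gives (\ref{rep}) with
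\[
|\Delta_j|\le\frac a\pi e^{-u}\int_0^\infty e^{k\Re\chi(1+it)}|1+it|^{\alpha+j-1}dt .
\]
For $t=\tan\theta$ and $\alpha\neq1$ we have $\Re\chi(1+it)=(\cos\alpha\theta/\cos^\alpha\theta-1)/(\alpha-1)$. The derivative of this expression in $\theta$ is
\[
-\frac{\alpha\sin((\alpha-1)\theta)}{(\alpha-1)\cos^{\alpha+1}\theta}\le-\frac{\alpha\sin\theta}{\cos^{\alpha+1}\theta}.
\]
Integration gives $\Re\chi(1+it)\le1-|1+it|^\alpha\le1-t^\alpha$, and by continuity this holds also for $\alpha=1$. As $1/\pi\le k\le1$, the bound on $\Delta_1$ follows. For $j=0$ we use $|1+it|^{\alpha-1}\le t^{\alpha-1}$ if $\alpha\le1$. If $\alpha>1$ we use $|1+it|^{\alpha-1}\le1+t^{\alpha-1}$ and $\int_0^\infty e^{-kt^\alpha}dt\le1/k\le2/(\alpha k)$. In both cases the integral is at most $3e^k/(\alpha k)\le3\pi e^{1/\pi}/\alpha\le13/\alpha$. Finally, $a/\alpha\asymp A$.
\end{proof}

\section{Results for tails}

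\subsection{Totally asymmetric case}

We begin with the light tail of $Z$. Let $\omega=\max(\alpha,1)$ and, for $0<\theta<\pi/\omega$,
\[
R_\alpha(\theta)=\left(\frac{\alpha\sin\theta}{\sin\alpha\theta}\right)^{\frac\alpha{\alpha-1}}\frac{\sin((\alpha-1)\theta)}{(\alpha-1)\sin\theta}\quad(\alpha\ne1),\qquad R_1(\theta)=\frac{\theta\, e^{1-\theta\cot\theta}}{\sin\theta}.
\]
Put
\[
Q(t)=\frac1\pi\int_0^{\pi/\omega}e^{-tR_\alpha(\theta)}d\theta,\qquad q(t)=-Q'(t).
\]
In our notation, Zolotarev's integral formula for skewness $-1$ and any scale (\cite[Sect.~2.2]{Zol}, \cite[Theorem 1]{Nol}; for $\alpha<1$ see also \cite{Kan}) reads
\begin{equation}\label{zol}
\P(Z>x)=Q(\xi)\qquad\text{if }0<\xi<\infty.
\end{equation}
We estimate $R_\alpha$ through the power series of its logarithm, as Devroye \cite{Dev} did for $\alpha<1$.

\begin{lem}\label{light}
Let $g(t)=e^{-t}(1+2\pi\alpha t)^{-1/2}$. For $t>0$,
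\[
\tfrac15\,g(t)\le Q(t)\le\sqrt2\,g(t),\qquad Q(t)=g(t)\left(1+O\left(\tfrac1{\alpha t}\right)\right).
\]
For $t\ge1$ we have $q(t)\asymp g(t)$ and $q(t)=g(t)(1+O(\frac1{\alpha t}))$.
\end{lem}
\begin{proof}
Recall that $\log(\theta/\sin\theta)=\sum_{j\ge1}e_j\theta^{2j}$ for $|\theta|<\pi$, with $e_j>0$ and $e_1=1/6$. Let $\gamma=\min(\alpha,1/\alpha)$, so that $\gamma\omega^2=\alpha$. Then
\[
\log R_\alpha(\theta)=\sum_{j\ge1}e_jr_j(\omega\theta)^{2j},\qquad r_j=\frac{1-\gamma^{2j+1}-(1-\gamma)^{2j+1}}{1-\gamma},
\]
with $r_j=2j+1$ for $\alpha=1$. We have $r_1=3\gamma$ and $0\le r_j\le(2j+1)\gamma$. Indeed, the numerator is the probability that $2j+1$ tosses of a coin with bias $\gamma$ are not all equal, and on this event some head is followed, cyclically, by a tail. Consequently
\[
1+\frac{\alpha\theta^2}2\le R_\alpha(\theta)\le R_1(\omega\theta)^\gamma\le1+\gamma\left(R_1(\omega\theta)-1\right).
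\]
The function $R_1(\theta)=1+\theta^2/2+\dots$ is a power series in $\theta^2$ with positive coefficients, and $(R_1(\pi/2)-1)(2/\pi)^2=(\pi e/2-1)(2/\pi)^2<4/3$. Thus for $\theta\le T:=\pi/(2\omega)$,
\begin{equation}\label{Rup}
R_\alpha(\theta)\le1+\tfrac43\alpha\theta^2,\qquad R_\alpha(\theta)=1+\tfrac12\alpha\theta^2+O(\alpha\theta^4).
\end{equation}

The lower bound on $R_\alpha$ gives
\begin{equation}\label{Qup}
Q(t)\le e^{-t}\min\left(1,(2\pi\alpha t)^{-1/2}\right)\le\sqrt2\,g(t).
\end{equation}
Comparing a square with a quarter of a disc, we get for $v>0$
\[
\left(\int_0^Te^{-v\theta^2}d\theta\right)^2\ge\frac\pi{4v}\left(1-e^{-vT^2}\right)\ge\frac{\pi T^2}{4(1+vT^2)}.
\]
Take $v=4\alpha t/3$. Since $\pi/4\le T\le\pi/2$, (\ref{Rup}) yields $Q(t)\ge\frac{\sqrt\pi}8g(t)\ge\frac15g(t)$. For $\alpha t\ge1$, (\ref{Rup}) also yields
\[
Q(t)\ge\frac{e^{-t}}\pi\int_0^Te^{-\alpha t\theta^2/2}\left(1-O(\alpha t\theta^4)\right)d\theta=\frac{e^{-t}}{\sqrt{2\pi\alpha t}}\left(1-O\left(\frac1{\alpha t}\right)\right).
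\]
With (\ref{Qup}) this proves the asymptotic formula for $Q$. For $\alpha t<1$ that formula follows from $Q\asymp g$.

If $t\ge1$, the function $re^{-tr}$ decreases for $r\ge1$. Hence
\[
Q(t)\le q(t)\le\frac{e^{-t}}\pi\int_0^{\pi/\omega}\left(1+\frac{\alpha\theta^2}2\right)e^{-\alpha t\theta^2/2}d\theta .
\]
The right-hand side is $O(e^{-t})$, and it is at most $e^{-t}(2\pi\alpha t)^{-1/2}(1+\frac1{2t})$. This gives both claims about $q$.
\end{proof}

\subsection{General case}

We can now prove the main result. It implies (\ref{intro}), since $10+17\le30$.

\begin{theorem}\label{main}
For all $\alpha\in(0,2]$, $\beta\in[-1,1]$ and $x\in\R$,
\[
\max\left(\frac{L(x)}{10},\frac{H(x)}{17}\right)\le\P(X>x)\le\sqrt2\,L(x)+60\,H(x).
\]
\end{theorem}
\begin{proof}
\emph{Lower bound by $L$.} We may assume that $B\ge1/2$ and $\xi<\infty$. If $\xi>0$, the bound follows from Lemma \ref{half}, (\ref{zol}) and Lemma \ref{light}. If $\xi=0$, then $\alpha>1$ and $x\le0$, so $\P(X>x)\ge\P(X>0)\ge L(0+)/10=1/10$.

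\emph{Lower bound by $H$.} Put $v=7^{1/\alpha}$ and $r=y_++v$. Then $H(x)/7\le n_r\le1/7$. If $N_r\ge1$ and $W_r\ge-v$, then $W>y$. By Lemma \ref{rough},
\[
\P(X>x)\ge\left(1-e^{-n_r}\right)\left(1-\frac{3.3}7e^{1/7}\right)\ge\frac{13}{14}\cdot0.45\,n_r\ge\frac{H(x)}{17}.
\]

\emph{Upper bound for $B<1/2$.} Here $A\ge0.885/(2\pi)>0.14$. By Lemma \ref{rough},
\[
\P(X>x)\le\min\left(1,\frac{3.3}{y_+^\alpha}\right)\le\frac{(1+3.3^{1/\alpha})^\alpha}{(1+y_+)^\alpha}\le\frac{(1+\sqrt{3.3})^2}{(1+y_+)^\alpha}\le\frac8{0.14}H(x)\le60H(x).
\]

\emph{Upper bound for $B\ge1/2$.} By (\ref{zol}) and Lemma \ref{light} we have $F_0^*\le\sqrt2L$; this is trivial if $\xi\in\{0,\infty\}$. It remains to bound $F_0-F_0^*$. Note that $a/(\pi\alpha)=A/\Gamma(1+\alpha)\le A/0.885$. If $u\le2$, then $1+y_+\le4.5$, and the second bound in (\ref{expl}) gives
\[
F_0(x)-F_0^*(x)\le\frac a{\pi\alpha B}\le\frac{2\cdot4.5^2}{0.885}H(x)\le46H(x).
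\]
If $u\ge2$, then $1+y_+\le u+2.5$. Since $\chi\le0$ on $(0,1)$, (\ref{rep}) and (\ref{expl}) give
\begin{align*}
F_0(x)-F_0^*(x)&\le\frac a\pi\int_0^\infty e^{-uz}z^{\alpha-1}dz+\frac{13a}{\pi\alpha}e^{-u}\le A\left(u^{-\alpha}+\frac{13}{0.885}e^{-u}\right)\\
&\le\left(\left(1+\frac{2.5}u\right)^2+\frac{13}{0.885}(u+2.5)^2e^{-u}\right)H(x)\le46H(x),
\end{align*}
because the last factor is largest at $u=2$.
\end{proof}

\begin{rem}\label{gauss}
For $\alpha\in[5/3,2)$, $\beta\in[0,1]$ and $x\ge0$ the theorem takes the form
\[
\P(X>x)\asymp\frac{e^{-x^2/4}}{1+x}+\frac{2-\alpha}{(1+x)^\alpha},
\]
which closes the gap between the two bounds quoted in the introduction. To see this, put $\epsilon=2-\alpha$. Then $B\ge1/2$, $A\asymp\epsilon$, $|m|\le1$ and $b=1+O(\epsilon^2)$. For $x\le\epsilon^{-1/3}$, (\ref{xi}) gives $\xi=x^2/4+O(\epsilon(1+x)^3)$. For larger $x$, both $e^{-x^2/4}$ and $L(x)\le e^{b-x}$ are $O(x^{-5})$, hence $O(H(x))$.
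\end{rem}

Far in the tail the constants of Theorem \ref{main} can be replaced by $1$. Put
\[
\eta=\min(\alpha,1),\qquad\varepsilon(y)=y^{-\eta}\log(y^\eta),\qquad h(x)=\frac{\alpha A}{(1+y_+)^{1+\alpha}}.
\]

\begin{lem}\label{heavy}
Let $y\ge3^{1/\eta}$. Then $F_0(x)-F_0^*(x)=H(x)(1+O(\varepsilon(y)))$. If $\alpha\ge1/2$, then also $F_1(x)-F_1^*(x)=h(x)(1+O(\varepsilon(y)))$.
\end{lem}
\begin{proof}
Note that $u\ge3/2$, $u\asymp y$ and $1/y\le\varepsilon(y)$. For $z\in(0,1)$ the mean value theorem gives $|\chi(z)|\le z^\eta|\log z|$, and $|\chi(z)|\le2z^\eta$ if $\alpha\le1/2$. In all cases $|\chi(z)|\lesssim z^\eta(1+\eta|\log z|)\le1$. Therefore
\[
e^{k\chi(z)}\sin(az^\alpha)=az^\alpha\left(1+O\left(z^\eta(1+\eta|\log z|)\right)\right).
\]
We insert this into (\ref{rep}). The main term contributes
\[
\frac a\pi\int_0^1e^{-uz}z^{\alpha+j-1}dz=\frac a\pi\left(\Gamma(\alpha+j)u^{-\alpha-j}+O(e^{-u})\right).
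\]
After the substitution $t=uz$, the error term contributes at most a universal multiple of
\[
au^{-\alpha-j-\eta}\int_0^\infty e^{-t}t^{\alpha+j+\eta-1}\left(1+\eta\log u+\eta|\log t|\right)dt\lesssim a\,\Gamma(\alpha+j)u^{-\alpha-j}\varepsilon(y).
\]
For small $\alpha$ we used here $\int_0^1t^{\alpha+\eta-1}\eta|\log t|\,dt\le1/\alpha\asymp\Gamma(\alpha)$. It remains to apply the bounds on $\Delta_j$, together with $e^{-u}\lesssim u^{-\alpha-j}/y$ and $u^{-\alpha-j}=(1+y)^{-\alpha-j}(1+O(1/y))$.
\end{proof}

\begin{theorem}\label{asym}
For all $\alpha\in(0,2]$, $\beta\in[-1,1]$ and $y\ge3^{1/\eta}$,
\[
\P(X>x)=\left(L(x)+H(x)\right)\left(1+O(\varepsilon(y))\right).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{heavy} it is enough to show that $F_0^*(x)=L(x)(1+O(1/y))$. Both sides vanish if $B<1/2$ or $\xi=\infty$. This covers $\alpha<1/2$, where $|m|\le1$ and so $x>0$. In the remaining case $\alpha\xi\ge u/2\gtrsim y$ by (\ref{leg}), and we apply (\ref{zol}) and Lemma \ref{light}.
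\end{proof}

For $\beta\in\{0,1\}$ and $\alpha\to2$, the order of magnitude of the point where the Pareto term takes over was found in \cite{BLM}. Theorem \ref{asym} gives the point itself, for every $\alpha\in[1,2)$.

\begin{coro}\label{trans}
Let $\alpha\in[1,2)$ and $\beta>-1$ vary in any way such that $a\to0$. Put $\Lambda=\log(1/a)$, define $y_\Lambda$ by $\xi(m+y_\Lambda)=\Lambda$, and let
\[
\Lambda_*=\Lambda+\alpha\log y_\Lambda-\frac12\log\Lambda+\log\frac{\sqrt{\pi/(2\alpha)}}{\Gamma(\alpha)}.
\]
If $\tau\in\R$ is fixed and $\xi(x)=\Lambda_*+\tau$, then $\P(X>x)/H(x)\to1+e^{-\tau}$.
\end{coro}
\begin{proof}
Eventually $B\ge1/2$. At a point where $\xi\ge1$, put $z=(\xi/k)^{1/\alpha}\ge\sqrt\xi$. By (\ref{leg}), $\xi\ge u=k\chi'(z)\ge k\log z$. Hence $\log\Lambda\lesssim y_\Lambda\lesssim\Lambda$ for large $\Lambda$, and $\Lambda_*=\Lambda+O(\log\Lambda)$. Since $\xi'=z\ge\sqrt\xi$, it follows that $y-y_\Lambda\to0$. Thus $y\to\infty$ and
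\[
\frac{L(x)}{H(x)}=\frac{\pi e^{\Lambda-\xi}(1+y)^\alpha}{\Gamma(\alpha)\sqrt{1+2\pi\alpha\xi}}=e^{\Lambda_*-\xi}(1+o(1))\to e^{-\tau}.
\]
Now apply Theorem \ref{asym}.
\end{proof}

\begin{rem}
For fixed $\alpha\in(1,2)$ and $\beta\downarrow-1$, the difference $\Lambda_*-\Lambda-(\alpha-\frac32)\log\Lambda$ converges, so the second term of $\Lambda_*$ changes sign at $\alpha=3/2$. For $\alpha=1$ and $\beta\downarrow-1$ the transition occurs at $x=\frac2\pi\log(\pi e\Lambda/2)+o(1)$. For fixed $\beta>-1$ and $\alpha\uparrow2$, the expansion of $\xi$ in Remark \ref{gauss}, which holds for every $\beta$, gives
\[
x^2=4\Lambda+2\log(4\pi\Lambda)+4\tau+o(1).
\]
For $|\beta|<1$ this last case can also be derived from \cite{NS,Mat}.
\end{rem}

\section{Results for densities}

\subsection{The case $\alpha\in[1/2,2]$}

Put $\ell(x)=(1+\xi/k)^{1/\alpha}L(x)$, with $\ell(x)=0$ when $L(x)=0$. It suffices to consider $y\ge0$, because passing to $-X$ changes the signs of $\beta$ and $y$.

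\begin{theorem}\label{dens1}
For all $\alpha\in[1/2,2]$, $\beta\in[-1,1]$ and $y\ge0$,
\[
f(x)\asymp\ell(x)+h(x).
\]
If $y\ge9$, then $f(x)=(\ell(x)+h(x))(1+O(\varepsilon(y)))$.
\end{theorem}
\begin{proof}
We show that for $y\ge0$
\begin{equation}\label{three}
F_1^*\asymp\ell,\qquad|f-F_1^*|\lesssim h,\qquad f\gtrsim h .
\end{equation}
These bounds give $f\lesssim\ell+h$ and $\ell+h\lesssim f+h\lesssim f$.

In the first relation both sides vanish if $B<1/2$ or $\xi=\infty$. If $1\le\xi<\infty$, then $F_1^*(x)=(\xi/k)^{1/\alpha}q(\xi)$ by (\ref{zol}). Lemma \ref{light} gives $F_1^*\asymp\ell$, and also $F_1^*=\ell\,(1+O(1/\xi))$. Since $\xi\ge u$, this and Lemma \ref{heavy} prove the last claim of the theorem. If $\xi\le1$, then $\ell\asymp1$ and $-3/2\le u\le1$. By (\ref{leg}), $\xi$ is lower semicontinuous in $(\alpha,k,u)$, so the set
\[
\left\{(\alpha,k,u)\in[\tfrac12,2]\times[\tfrac1\pi,1]\times[-\tfrac32,1]:\ \xi\le1\right\}
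\]
is compact. The density of $Z-b$ at $u$ is continuous on this set, by Fourier inversion and the bound $|e^{k\chi(it)}|\le e^{-kt^\alpha}$. It is positive there, because a stable density is positive in the interior of its support \cite[Sect.~2.2]{Zol}, which here is $\{\xi<\infty\}$. Hence $F_1^*\asymp1$.

For $y\ge9$ the second relation in (\ref{three}) follows from Lemma \ref{heavy}. For $0\le y\le9$ we have $h\asymp a$. Then the relation follows from (\ref{expl}) if $B\ge1/2$, and from $f\le\frac1\pi\int_0^\infty e^{-t^\alpha}dt\lesssim1\lesssim a$ if $B<1/2$.

We turn to the third relation. The support of $W$ is $\R$, unless $\alpha<1$ and $|\beta|=1$. In that case it is a half-line containing $0$ with endpoint $-m$, and $|m|\ge1$. So $\P(W<-1/2)$ is a positive continuous function of $(\alpha,\beta)\in[1/2,2]\times[-1,1]$, and it is bounded below by some $c_0>0$. Take $r=1/2$, so that $n_r\le4$. Since $W_r\le W$, Lemma \ref{rough} provides a universal $v$ with $\P(-v\le W_r<-1/2)\ge c_0/2$. Keeping only the event $\{N_r=1\}$, we obtain
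\[
f(x)\ge e^{-n_r}\,\E\left[\frac{\alpha A}{(y-W_r)^{1+\alpha}};\ -v\le W_r<-\tfrac12\right]\gtrsim h(x)
\]
for almost all $y\ge0$. By continuity, $f\gtrsim h$ for all $y\ge0$.
\end{proof}

\subsection{The case $\alpha\in(0,1/2]$}

For small $\alpha$ the density has a high and narrow peak near $0$, which is not visible in the tail estimates. We analyse it by means of (\ref{fact}). Put
\[
n=\frac{1-\alpha}\alpha,\qquad\kappa=\frac1\alpha-\alpha=n+1-\alpha,\qquad p(t)=\frac{t^{1-\alpha}e^{-t}}{(1+\alpha t)^{1/2-\alpha}},
\]
and $J(t)=\int_0^tv^{\kappa-1}e^{-v}dv$. Formula (\ref{zol}) for $-S_\alpha$, that is for $b=-1$, shows that $q$ is the density of
\[
V=(1-\alpha)(\alpha/S_\alpha)^{1/n}.
\]

\begin{lem}\label{small}
Let $\alpha\le1/2$. Then $tq(t)\asymp p(t)$ for $t>0$. Moreover, $J(1/\alpha)\asymp\Gamma(\kappa)$ and
\[
J(t)\asymp\frac{\alpha\,t^\kappa e^{-t}}{1-\alpha t+\sqrt\alpha}\qquad\text{for }0<t\le1/\alpha .
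\]
\end{lem}
\begin{proof}
For $t\ge1$ the first claim follows from Lemma \ref{light}, since $(\alpha+1/t)^\alpha\asymp1$. Let $f_S$ be the density of $S_\alpha$, and let $t=(1-\alpha)(\alpha/v)^{1/n}$, so that $v^{-\alpha}\asymp t^{1-\alpha}$. The series expansion of $f_S$ \cite[Sect.~2.4]{Zol} gives
\[
\frac{tq(t)}n=vf_S(v)=\frac1\pi\sum_{j\ge1}(-1)^{j+1}\frac{\Gamma(j\alpha+1)}{j!}\sin(\pi j\alpha)\,v^{-j\alpha}.
\]
The first term is of order $\alpha v^{-\alpha}$, and the $j$-th is at most $\alpha jv^{-j\alpha}$ in absolute value. Hence $tq(t)\asymp t^{1-\alpha}\asymp p(t)$ for $t\le t_0$, with a universal $t_0\in(0,1)$. On $[t_0,1]$ we have $q\asymp1$, because $q$ is decreasing.

Next, $J(t)=t^\kappa e^{-t}\int_0^1(1-v)^{\kappa-1}e^{tv}dv$. Put $D=1/\alpha-t\ge0$. The integrand is $O(\exp(-Dv-v^2/(2\alpha)))$ on $(0,1)$, and it is at least $\exp(-Dv-v^2/\alpha)$ on $(0,1/2)$. So the integral is of order $1/(D+\alpha^{-1/2})$, as claimed. For $t=1/\alpha$, Stirling's formula now gives $J(1/\alpha)\asymp\Gamma(\kappa)$.
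\end{proof}

Again we state the result on a half-line. For $x<0$ one replaces $(x,\beta)$ by $(-x,-\beta)$, and $x=0$ is covered by continuity.

\begin{theorem}\label{dens2}
Let $\alpha\in(0,1/2]$, $\beta\in[-1,1]$ and $x>0$. With $\lambda$ from (\ref{lambda}), put
\[
\zeta=(1-\alpha)\left(\frac{\alpha\lambda}x\right)^{\alpha/(1-\alpha)},\qquad\zeta_0=\min(\zeta,1/\alpha).
\]
Then
\[
f(x)\asymp(1+\beta)\,\frac{\zeta^\kappa e^{-\zeta}}{(1+\alpha\zeta)^{1/2-\alpha}}+(1-\beta^2)\,\frac{\zeta_0^\kappa\,e^{-\zeta_0}}{1-\alpha\zeta_0+\sqrt\alpha}.
\]
\end{theorem}
\begin{proof}
By (\ref{lambda}), $\lambda\asymp1$, and $\rho$ increases from $0$ to $1$ with $d\rho/d\beta\asymp1$. Hence $\rho\asymp1+\beta$ and $\delta:=\sin\pi\rho\asymp1-\beta^2$. Also $1/x\asymp\zeta^n/\alpha$ and $n\asymp1/\alpha$. By Lemma \ref{small}, the theorem is therefore equivalent to
\begin{equation}\label{goal}
xf(x)\asymp\frac{\rho\,p(\zeta)}n+\delta\,\zeta^{-n}J(\zeta_0).
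\end{equation}
If $\rho=0$, both sides vanish. If $\rho=1$, then $xf(x)=\zeta q(\zeta)/n$ and (\ref{goal}) holds. Let $0<\rho<1$. We condition on $S_\alpha$ in (\ref{fact}) and use $x/(\lambda S_\alpha)=(V/\zeta)^n$. This gives
\begin{equation}\label{mix}
xf(x)=\int_0^\infty w\left(n\log\frac t\zeta\right)q(t)\,dt\asymp\frac1n\int_\R w(v)\,p(\zeta e^{v/n})\,dv,
\end{equation}
where
\[
w(v)=\frac{\delta}{2\pi(\cosh v+\cos\pi\rho)},\qquad\int_\R w(v)\,dv=\P(K_\rho>0)=\rho .
\]
If $\rho\le1/2$ or $|v|\ge1$, then $w(v)\asymp\delta e^{-|v|}$. Otherwise $w(v)\asymp\delta/(\delta^2+v^2)$. In particular, $w(v)\gtrsim\delta e^{-|v|}$ everywhere, and $\int_{-1}^0w\gtrsim\rho$.

The function $t^{\alpha-1}p(t)$ decreases and $(1-\alpha)/n=\alpha$. So for $v\ge0$,
\begin{equation}\label{mono}
p(\zeta e^{v/n})\le e^{\alpha v}p(\zeta),\qquad p(\zeta e^{-v/n})\ge e^{-\alpha v}p(\zeta).
\end{equation}
In the next integral the part $v>0$ is thus at most three times the part $v<0$, and we get
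\begin{equation}\label{M}
\frac1n\int_\R e^{-|v|}p(\zeta e^{v/n})\,dv\asymp\zeta^{-n}\int_0^\zeta\frac{t^{\kappa-1}e^{-t}\,dt}{(1+\alpha t)^{1/2-\alpha}}\asymp\zeta^{-n}J(\zeta_0).
\end{equation}
The last step uses $J(1/\alpha)\asymp\Gamma(\kappa)$. The lower bound in (\ref{goal}) follows from (\ref{mix})--(\ref{M}) and the two lower bounds on $w$.

For the upper bound, (\ref{M}) takes care of the range where $w(v)\asymp\delta e^{-|v|}$. We are left with $\rho>1/2$ and $|v|\le1$. Put $v_1=\min(1,1/(\alpha\zeta))$ and $t=\zeta e^{v/n}$. For $v\in[-v_1,1]$ we have $p(t)\lesssim p(\zeta)$. This follows from (\ref{mono}) if $v\ge0$, and from $\zeta/e\le t\le\zeta$ and $\zeta-t\le\zeta v_1/n\le2$ if $v<0$. So this interval contributes $O(\rho\,p(\zeta)/n)$ to (\ref{mix}). The interval $[-1,-v_1)$ is non-empty only if $\alpha\zeta>1$. On it, $w(v)\lesssim\delta(\alpha\zeta)^2\lesssim\delta(\alpha t)^2e^v$. Its contribution is therefore at most a universal multiple of
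\[
\delta\zeta^{-n}\int_0^\infty(\alpha t)^2t^{\kappa-1}e^{-t}dt=\delta\zeta^{-n}\alpha^2\Gamma(\kappa+2)\lesssim\delta\zeta^{-n}\Gamma(\kappa)\asymp\delta\zeta^{-n}J(\zeta_0).
\]
This proves (\ref{goal}).
\end{proof}

\end{document}
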